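\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alem}[thm]{Lemma}
\newtheorem{aprop}[thm]{Proposition}
\newtheorem{arem}[thm]{Remark}
\newenvironment{adem}[1][]{\par\medskip\noindent{\bf Proof #1. }}{\hfill\rule{2mm}{3mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\title{No substitute for copulas in optimal transport\\ with a non-quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the cost $\|x-y\|_q^p$ on $\R^n$, Alfonsi and Jourdain showed that measures with a common copula are optimally coupled through their marginal quantile functions when $p=q$, and that this fails in general when $p\neq q$. We ask whether another notion of common dependence can do the same job. For $1<p,q<\infty$ and $(p,q)\ne(2,2)$, the answer is negative. Consider a convex family of random vectors with positive densities on convex domains, which moves almost every point in all directions and in which every pair is an optimal coupling. If $p=q$, its members share a copula. If $p\neq q$, they differ only by location and scale, and convexity of the family can be replaced by Sobolev regularity of the transport maps. The conclusions fail for $p=q=2$ and for $p=1$.
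\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Copula, Compatible measures, Location-scale family, Rigidity.

\noindent{\bf AMS Classification (2020):} 49Q22, 60E05, 62H05.

\section{Families of measures that are optimally coupled all at once}

Let $\|\cdot\|_q$ be the $\ell^q$ norm on $\R^n$. The Wasserstein distance between two probability measures $\mu$ and $\rho$ with finite moments of order $p$ is given by
$$\cW_{p,q}^p(\mu,\rho)=\inf\left\{\E\|X-Y\|_q^p\ :\ X\sim\mu,\ Y\sim\rho\right\},$$
and a pair $(X,Y)$ attaining the infimum is called optimal. A family $\cF$ of random vectors in $L^p$, defined on one probability space, is {\it compatible} if every pair of its members is optimal. All the transport problems between the corresponding laws are then solved by a single construction.

On the real line, the variables $F_\mu^{-1}(U)$, where $U$ is uniform and $F_\mu^{-1}$ is the quantile function of $\mu$, form a compatible family in which every law is represented. For $n\geq2$, fix a copula $C$, draw $(U_1,\dots,U_n)$ according to $dC$ and set
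$$\cF_C=\left\{\big(F_{\mu_1}^{-1}(U_1),\dots,F_{\mu_n}^{-1}(U_n)\big)\right\},$$
where the marginals $\mu_i$ range over the laws with a finite moment of order $p$. By Sklar's theorem, $\cF_C$ represents the measures with copula $C$. The joint law of the members with laws $\mu$ and $\rho$ is denoted by $\mu\diamond\rho$. Alfonsi and Jourdain~\cite{AJ} proved that $\cF_C$ is compatible when $p=q$, and that $\mu\diamond\rho$ is in general not optimal when $p\neq q$.

Their counterexample rules out one construction. One may wonder whether, for $p\neq q$, some other dependence structure adapted to the cost gives an equally rich compatible family, and whether copulas are the only possibility for $p=q$. A small family is always available. By the triangle inequality in $L^p$ and Jensen's inequality, the location-scale family $\{\lambda X+b:\lambda>0,\ b\in\R^n\}$ is compatible for all $p$ and $q$.

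To set aside families which are one-dimensional in disguise, we call $\cF$ {\it full} if it contains a sequence $(X_k)$ such that, for almost every $\omega$, the points $X_k(\omega)$ are dense in some ball of $\R^n$. The ball may depend on $\omega$. When $\cF$ is convex, it is enough that these points do not lie in an affine hyperplane. The family $\cF_C$ is full and convex. We call a random vector {\it regular} if its law is equivalent to the Lebesgue measure on some convex open set, its {\it domain}. Unless otherwise stated, we assume that
$$n\geq2,\qquad 1<p,q<\infty,\qquad (p,q)\neq(2,2).$$

\begin{thm}\label{main}
Let $\cF$ be a full, convex and compatible family of regular random vectors, and let $X,Y\in\cF$ have laws $\mu$ and $\rho$.
\begin{itemize}
\item If $p=q$, then $\mu$ and $\rho$ have the same copula and $(X,Y)\sim\mu\diamond\rho$.
\item If $p\neq q$, then $Y=\lambda X+b$ for some $\lambda>0$ and $b\in\R^n$.
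\end{itemize}
\end{thm}

The second case includes the usual Euclidean Wasserstein distance of any order $p\in(1,\infty)$ other than $2$. No regularity is assumed on the transport maps. The theorem rests on an infinitesimal statement, which needs no assumption on the supports and, for $p\neq q$, no convexity.

\begin{thm}\label{infin}
Let $\cF$ be a full and compatible family of random vectors with densities. If $p=q$, assume also that $\cF$ is convex. For $X,Y\in\cF$, one has $Y=T(X)$, where $T$ is almost surely approximately differentiable at $X$.
\begin{itemize}
\item If $p=q$, then $\nabla T(X)$ is a.s.\ diagonal with positive diagonal entries.
\item If $p\neq q$, then $\nabla T(X)$ is a.s.\ a positive multiple of the identity. If moreover $X$ is regular with domain $O$ and $T\in W^{1,1}_{\rm loc}(O)$, then $Y=\lambda X+b$ for some $\lambda>0$ and $b\in\R^n$.
\end{itemize}
\end{thm}

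Our last result does without fullness. For $p=q$, small displacements $(v_1(x_1),\dots,v_n(x_n))$ with bounded derivatives are optimal, and they involve $n$ free functions. For $p\ne q$, a linear space of optimal displacements involves at most one.

\begin{aprop}\label{lin}
Assume that $p\neq q$ and let $X$ be regular with domain $O$. Let $V\subset C^1(O;\R^n)$ be a vector space such that, for each $v\in V$, the pair $(X,X+\varepsilon v(X))$ is optimal for some $\varepsilon>0$. Then every non-empty open subset of $O$ contains a non-empty open set $U$ such that one of the following holds:
\begin{itemize}
\item the restrictions to $U$ of the elements of $V$ form a space of dimension at most $n+1$;
\item there are $f\in C^1(U;\R)$ and $w\in C^1(U;\R^n)$ such that each $v\in V$ can be written on $U$ as $v(x)=g_v(f(x))\,w(x)$ with a real function $g_v$.
\end{itemize}
\end{aprop}

\begin{arem}\rm
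Theorem~\ref{main} fails in the four situations below. In the first three, $X$ is a standard Gaussian vector.
\begin{itemize}
\item {\it Without fullness.} Consider the vectors $f(\|X\|_q)X/\|X\|_q$, where $f$ is an increasing bi-Lipschitz bijection of $\R_+$. They form a convex family. It is compatible for all $p,q$, because their norms are comonotonic and $\|x-y\|_q\geq|\|x\|_q-\|y\|_q|$.
\item {\it For $p=q=2$.} Translations preserve optimality for this cost. Adding arbitrary constants to the previous vectors thus gives a full, convex and compatible family.
\item {\it For $p=1$.} Let $s:\R^n\to(0,1]$ be $1$-Lipschitz and non-constant, and set $X_a=X+s(X)a$ for $a$ in the open Euclidean unit ball. This family is full and convex. It is compatible for every $q$, since $\E\|X_a-X_b\|_q=\|\E X_a-\E X_b\|_q$.
\item {\it For disconnected supports.} Let $X$ be uniform on two disjoint closed balls, and translate each ball by its own small vector. The resulting family is compatible, because the affine Kantorovich potentials of the two translations are small and so remain admissible across the gap.
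\end{itemize}
We do not know whether Theorem~\ref{main} holds without convexity of $\cF$ and without any assumption on the maps.
\end{arem}

\begin{arem}\rm
Compatible families have been studied for the quadratic cost. The coordinatewise and radial examples appear in Cuesta-Albertos, R\"uschendorf and Tuero-D\'{\i}az~\cite{CRT}. The general notion corresponds to the admissible deformations of Boissard, Le Gouic and Loubes~\cite{BLL}, and its name is taken from Panaretos and Zemel~\cite{PZ}. The closest rigidity result is due to Aldroubi, Li and Rohde~\cite{ALR}. They obtain location-scale maps for the quadratic cost, under the much stronger requirement that composition with {\it every} optimal map from a reference measure remains optimal. Khurana et al.~\cite{KKCM} show that compatibility forces Jacobian matrices to share their eigenspaces, and \eqref{fe} below is the non-quadratic form of this constraint. For $p=q$, a common copula is also known to be necessary for $\cW_{p,p}^p$ to equal the sum of the marginal costs, see \cite{AKRV,BDS}. In Theorem~\ref{main}, no link with the marginals is assumed.
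\end{arem}

\section{Proof of Theorem \ref{infin}}

We write $|\cdot|$ for the Euclidean norm, $h(u)=\|u\|_q^p$ and $J=\nabla h$. The function $h$ is strictly convex and $C^1$, with $J(u)=p\|u\|_q^{p-q}s(u)$ where $s_i(u)=|u_i|^{q-2}u_i$. It is smooth on $\cG=\{u\in\R^n:u_1\cdots u_n\neq0\}$, where its Hessian is
\begin{equation}\label{hess}
H(u)=p\|u\|_q^{p-2q}G(u),\qquad G(u)=(q-1)\|u\|_q^q\,{\rm diag}(|u_i|^{q-2})+(p-q)s(u)s(u)^T.
\end{equation}
This matrix is positive definite, since $(s(u)\cdot\xi)^2\leq\|u\|_q^q\sum_i|u_i|^{q-2}\xi_i^2$ and $p>1$. Also $H(tu)=|t|^{p-2}H(u)$ for $t\ne0$. We denote by $\cD$ the algebra of diagonal matrices if $p=q$, and the algebra $\R I$ if $p\neq q$.

We use three standard facts about the support $\Gamma$ of the law of an optimal pair $(X,Y)$, see \cite{GM} and \cite[Sections 6.1 and 6.2]{AGS}. First, $\Gamma$ is cyclically monotone: $\sum_kh(x_k-y_k)\leq\sum_kh(x_k-y_{k+1})$ for every finite cycle of points $(x_k,y_k)\in\Gamma$. Second, there is a real function $\varphi$ on the first projection of $\Gamma$ such that
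\begin{equation}\label{pot}
\varphi(x')-\varphi(x)\leq h(x'-y)-h(x-y)\quad\text{for all }(x,y),(x',y')\in\Gamma.
\end{equation}
Third, $Y$ is a Borel function of $X$ when $X$ has a density.

We also use the following observation. If $r\geq2$ and $T$ is a locally integrable $\R^r$-valued map on a connected open subset of $\R^r$, then, in the sense of distributions,
\begin{equation}\label{dil}
\nabla T=\lambda I\quad\Longrightarrow\quad\lambda\text{ is constant and }T(x)=\lambda x+b.
\end{equation}
Indeed, $\partial_j\lambda=\partial_i\partial_jT_i=0$ for any $i\neq j$.

Let $\mu$ have a density. We say that $T$ is {\it countably Lipschitz} on a set if $\mu$-almost all of this set is covered by countably many Borel sets on which $T$ is Lipschitz. By Lipschitz extension and Rademacher's theorem, $T$ then has an approximate derivative $\nabla T$ at $\mu$-almost every point of the set. Such maps can be composed, and the chain rule holds almost everywhere, as long as the intermediate image measure has a density.

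The theorem follows from two lemmas. The first one adapts known arguments to our cost, whose Hessian may degenerate outside $\cG$; compare \cite[Theorem 6.2.7]{AGS}. The second one is the main step.

\begin{alem}\label{sym}
Let $(X,T(X))$ be optimal, where the law $\mu$ of $X$ has a density. Then $T$ is countably Lipschitz on $\{x:x-T(x)\in\cG\}$, and $H(x-T(x))\nabla T(x)$ is symmetric positive semi-definite $\mu$-a.e.\ on this set.
\end{alem}

\begin{alem}\label{key}
Let $\cS\subset\R^n\times GL_n(\R)$ be a set whose first projection is dense in some ball. Assume that
\begin{equation}\label{fe}
H(y-z)\,NM^{-1}\text{ is symmetric for all }(y,N),(z,M)\in\cS\text{ with }y-z\in\cG.
\end{equation}
Then there are $M_*\in GL_n(\R)$ and $\mathcal Z\subset\R^n$ such that $M\in\cD M_*$ for all $(z,M)\in\cS$ with $z\notin\mathcal Z$. The set $\mathcal Z$ is empty if $p\neq q$, and is a finite union of hyperplanes $\{z_i=c\}$ if $p=q$.
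\end{alem}

\begin{adem}[of Theorem \ref{infin}]
Take a sequence $(X_k)_{k\ge0}$ as in the definition of fullness, enlarged so that $X_0=X$ and $X_1=Y$. If $p=q$, we also make it stable under rational convex combinations. Write $X_l=T_{kl}(X_k)$. Almost surely, for all $k,l$ there is $m$ such that $X_m-X_k$ and $X_m-X_l$ belong to $\cG$. Since $T_{kl}=T_{ml}\circ T_{km}$, Lemma~\ref{sym} shows that $T_{kl}$ is countably Lipschitz on $\R^n$ for the law of $X_k$.

Set $M_k=\nabla T_{0k}(X_0)$, so that $M_0=I$. The chain rule gives $M_l=\nabla T_{kl}(X_k)M_k$ a.s., and the case $l=0$ shows that $M_k$ is invertible. By Lemma~\ref{sym}, the set $\cS=\{(X_k(\omega),M_k(\omega)):k\geq0\}$ satisfies the assumptions of Lemma~\ref{key} for almost every $\omega$.

If $p\neq q$, all the $M_k$ thus belong to $\cD M_*$. This remains true if $p=q$. Indeed, given $k$, choose $l$ with $X_l-X_k\in\cG$. For all but finitely many rational $t\in[0,1]$, the point $(1-t)X_k+tX_l$ is outside $\mathcal Z$, so the corresponding matrix $(1-t)M_k+tM_l$ lies in the vector space $\cD M_*$. Two such values of $t$ give $M_k\in\cD M_*$.

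Since $M_0=I$, we get $M_k\in\cD$ for all $k$. Choose $m$ with $X_m-X_0$ and $X_m-X_1$ in $\cG$. By Lemma~\ref{sym}, the invertible diagonal matrices $M_m$ and $M_1M_m^{-1}$ have non-negative eigenvalues. Hence $M_1=\nabla T(X)$ has positive diagonal entries. The last assertion follows from \eqref{dil}, since the approximate and weak derivatives of a Sobolev map agree almost everywhere.
\end{adem}

\begin{adem}[of Lemma \ref{sym}]
We use Minty's parametrization as in McCann, Pass and Warren~\cite{MPW}. Let $(x_0,y_0)\in\Gamma$ with $x_0-y_0\in\cG$, and let $\langle\cdot,\cdot\rangle_0$ be the scalar product with matrix $H(x_0-y_0)$. For two points $(x,y)$ and $(x+\xi,y+\eta)$ of $\Gamma$ in a small compact neighbourhood of $(x_0,y_0)$, monotonicity gives
$$0\leq\int_0^1\!\!\int_0^1\xi^TH(x-y+t\xi-t'\eta)\eta\,dt\,dt'\leq\langle\xi,\eta\rangle_0+\tfrac12|\xi|_0|\eta|_0.$$
Hence $|\xi+\eta|_0^2\geq\frac12(|\xi|_0^2+|\eta|_0^2)$. This piece of $\Gamma$ is therefore of the form $\{(a(z),z-a(z)):z\in K\}$, with $K$ compact and $a:\R^n\to\R^n$ Lipschitz. The points where $a$ has no invertible derivative have a negligible image, and the other points split into countably many Borel sets on which $a$ is bi-Lipschitz \cite[3.2.2 and 3.2.3]{Fed}. Countably many such pieces cover $\Gamma\cap\{x-y\in\cG\}$ and $\mu$ has a density, so the first assertion follows.

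Let $B$ be a Borel set above which the graph of $T$ lies in $\Gamma\cap\{x-y\in\cG\}$, and on which $T$ coincides with a Lipschitz map defined on $\R^n$. Let $x\in B$ be a density point of $B$ where this map has a derivative $P$. Given a finite cycle $(\xi_k)$ in $\R^n$, we can find points $x_k=x+\varepsilon\xi_k+o(\varepsilon)$ in $B$. In the cyclical monotonicity inequality for the $(x_k,T(x_k))$, the constant and linear terms of Taylor's formula for $h$ cancel exactly. The terms of order $\varepsilon^2$ give
$$\sum_k\xi_k^TH(x-T(x))P(\xi_k-\xi_{k+1})\geq0.$$
The linear map $H(x-T(x))P$ is thus cyclically monotone in the classical sense. So it is the gradient of a convex function, and its matrix is symmetric positive semi-definite.
\end{adem}

The proof of Lemma~\ref{key} needs some linear algebra. This is where the quadratic cost is excluded.

\begin{alem}\label{alg}
\begin{itemize}
\item[(i)] If $H(u)K$ is symmetric for all $u$ in a non-empty open subset of $\cG$, then $K\in\cD$.
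\item[(ii)] Let $A:\R^n\to\R^{n\times n}$ be linear, with $H(u)A(u)$ symmetric for all $u\in\cG$. If $q\neq2$, then $A$ takes its values in $\cD$. If $q=2$, there are a linear form $\ell$ and a unique $a\in\R^n$ such that
\begin{equation}\label{form}
A(u)=\ell(u)I+ua^T+(p-1)au^T.
\end{equation}
\end{itemize}
\end{alem}

\begin{adem}[of Lemma \ref{alg}]
Let $(e_i)$ be the canonical basis, $E_i=e_ie_i^T$ and $S_{ij}=e_ie_j^T+e_je_i^T$. If all the $E_iK$ are symmetric, then $K$ is diagonal. If in addition $S_{ij}K$ is symmetric, then $K_{ii}=K_{jj}$.

{\it The case $q\neq2$.} By \eqref{hess},
$$G(u)=(p-1)\sum_i|u_i|^{2q-2}E_i+(q-1)\sum_{i\neq j}|u_i|^{q-2}|u_j|^qE_i+(p-q)\sum_{i<j}s_i(u)s_j(u)S_{ij}.$$
The monomials in this formula have distinct vectors of exponents, so they are linearly independent on every non-empty open subset of $\cG$. This proves (i).

For (ii), write $A(u)=\sum_ku_kA_k$. The part of $G(u)A(u)$ which is odd in $u_k$ and even in the other variables is still a symmetric matrix. After division by $u_k$, it equals
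$$\sum_i\Big((p-1)|u_i|^{2q-2}+(q-1)\sum_{j\neq i}|u_i|^{q-2}|u_j|^q\Big)E_iA_k+(p-q)\sum_{j\neq k}|u_k|^{q-2}|u_j|^qS_{jk}A_j.$$
The coefficients of the $|u_i|^{2q-2}$ show that every $A_k$ is diagonal. Then $(p-q)S_{jk}A_j$ is symmetric for all $j\neq k$, so that $A_j\in\cD$.

{\it The case $q=2$.} Here $p\neq2$ and $G(u)=|u|^2I+(p-2)uu^T$. The assumptions are polynomial identities and hold for all $u\in\R^n$. As $\sum_iG(e_i)=(n+p-2)I$, the matrices $G(u)$ span all symmetric matrices, which proves (i).

For (ii), let $\Omega(u)=A(u)-A(u)^T$. The assumption reads
\begin{equation}\label{poly}
|u|^2\Omega(u)+(p-2)\big(uu^TA(u)-A(u)^Tuu^T\big)=0.
\end{equation}
Hence $x^T\Omega(u)y=0$ for $x,y$ orthogonal to $u$. In particular $\Omega(e_k)=e_kc_k^T-c_ke_k^T$ for a vector $c_k$ whose $k$-th coordinate is arbitrary. For distinct $j,k,m$, the choice $u=e_j+e_k$, $x=e_j-e_k$, $y=e_m$ shows that $c_j$ and $c_k$ have the same $m$-th coordinate. All the $c_k$ can thus be taken equal to one vector $c$, and $\Omega(u)=uc^T-cu^T$. This determines $c$, and \eqref{form} requires $a=c/(2-p)$.

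With this $a$, the map $u\mapsto ua^T+(p-1)au^T$ satisfies \eqref{poly} and has the same antisymmetric part as $A$. Subtracting it from $A$, we get a symmetric solution $\Sigma(u)$ of \eqref{poly}, which means that $\Sigma(u)u$ is parallel to $u$. So $u_i$ divides the $i$-th coordinate of $\Sigma(u)u$, and $\Sigma(u)u=\ell(u)u$ with $\ell$ linear. The trilinear form $x^T(\Sigma(u)-\ell(u)I)y$ is then symmetric in $(x,y)$ and antisymmetric in $(u,y)$. As in the classical proof of Liouville's theorem on conformal maps, alternating these two exchanges three times shows that it vanishes.
\end{adem}

\begin{adem}[of Lemma \ref{key}]
{\it Step 1: a smooth interpolation.} Let $B$ be an open ball in which the first projection of $\cS$ is dense. For $y\in B$, let $\cL(y)$ be the vector space of the matrices $L$ such that $H(y-z)LM^{-1}$ is symmetric for all $(z,M)\in\cS$ with $y-z\in\cG$. Choose $\bar y\in B$ where the dimension of $\cL$ takes its least value $d$. Finitely many of the linear conditions define $\cL(\bar y)$. For $y$ near $\bar y$, these conditions still make sense and define a space of dimension at most $d$ containing $\cL(y)$. This space must be $\cL(y)$.

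Near $\bar y$, the space $\cL(y)$ is therefore the kernel of a smooth matrix of constant rank. Pick $(y_*,M_*)\in\cS$ with $y_*$ in this neighbourhood. By \eqref{fe}, $M_*\in\cL(y_*)$. Projecting $M_*$ orthogonally onto $\cL(y)$, we obtain an open ball $B'\subset B$ around $y_*$ and a smooth map $L:B'\to GL_n(\R)$ such that $L(y_*)=M_*$ and
\begin{equation}\label{Lsym}
H(y-z)L(y)M^{-1}\text{ is symmetric for all }y\in B'\text{ and }(z,M)\in\cS\text{ with }y-z\in\cG.
\end{equation}
We set $A_z(u)=\partial_uL(z)L(z)^{-1}$ and claim that $A_z(u)\in\cD$ for all $z\in B'$ and $u\in\R^n$.

Let $(z,M)\in\cS$ with $z\in B'$, and let $u\in\cG$. By \eqref{Lsym} and homogeneity, $H(u)L(z+tu)M^{-1}$ is symmetric for small $t\neq0$. So are its value and its derivative at $t=0$. Lemma~\ref{alg}(i) gives $L(z)M^{-1}\in\cD$. If $q\neq2$, Lemma~\ref{alg}(ii) gives $\partial_uL(z)M^{-1}\in\cD$. The claim then holds for a dense set of $z$, hence on $B'$.

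\smallskip
{\it Step 2: the claim for $q=2$.} In this case, we have just seen that $M$ is a multiple of $L(z)$. By density, \eqref{Lsym} implies that $H(y-z)L(y)L(z)^{-1}$ is symmetric for all $y,z\in B'$ with $y-z\in\cG$.

Fix $z\in B'$ and $u\in\cG$, and let $P_t=L(z+tu)L(z)^{-1}$. For small $t$ and $t'$, the matrices $P_t$, $P_{t'}^{-1}$ and $P_tP_{t'}^{-1}$ are self-adjoint for the scalar product $H(u)$. This has two consequences. First, $\dot P_0=A_z(u)$ is self-adjoint for $H(u)$. So $A_z$ has the form \eqref{form}, with a vector $a(z)$ which depends linearly on $A_z$, hence smoothly on $z$. Second, the $P_t$ commute with each other. So $\dot P_0$ commutes with $\ddot P_0=\partial_uA_z(u)+A_z(u)^2$, where $\partial_u$ acts on $z$. Thus $A_z(u)$ commutes with $\partial_uA_z(u)$.

Let $\kappa=p-1>0$, $b=\partial_ua(z)$ and $W=ab^T-ba^T$. The vanishing of the commutator reads
$$0=[\,ua^T+\kappa au^T,\ ub^T+\kappa bu^T\,]=uu^TW+\kappa|u|^2W+\kappa^2Wuu^T.$$
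Applying this to $u$ gives $\kappa(1+\kappa)|u|^2Wu=0$. Hence $Wu=0$, $u^TW=0$ and finally $W=0$. All the directional derivatives of $a$ are thus parallel to $a$.

Suppose that $a$ does not vanish on some ball. There, $a(z)=f(z)e$ for a fixed unit vector $e$ and a smooth function $f>0$. Let $e'$ be a unit vector orthogonal to $e$. Up to multiples of $I$,
$$A_z(e)=pf\,ee^T,\qquad A_z(e')=f\,(e'e^T+\kappa\,ee'^T).$$
The identity $\partial_e\partial_{e'}L=\partial_{e'}\partial_eL$ means that
$$\partial_eA_z(e')-\partial_{e'}A_z(e)=[A_z(e),A_z(e')]=pf^2(\kappa\,ee'^T-e'e^T).$$
The coefficients of $ee'^T$ and $e'e^T$ give $\kappa\,\partial_ef=\kappa pf^2$ and $\partial_ef=-pf^2$. This is impossible since $\kappa\neq0$. Hence $a=0$ on $B'$ and the claim is proved.

\smallskip
{\it Step 3: conclusion.} Integrating $\partial_uL=A_z(u)L$ along segments, we get $L(y)=\Lambda(y)M_*$ with $\Lambda(y)\in\cD$ invertible. Let $(z,M)$ be any element of $\cS$ and $K=M_*M^{-1}$. By \eqref{Lsym}, $H(y-z)\Lambda(y)K$ is symmetric for $y$ in a dense open subset of $B'$. If $p\neq q$, then $\Lambda(y)$ is a multiple of $I$ and Lemma~\ref{alg}(i) gives $K\in\cD$.

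If $p=q$, then $H$ is diagonal and
$$|y_i-z_i|^{p-2}\Lambda_{ii}(y)K_{ij}=|y_j-z_j|^{p-2}\Lambda_{jj}(y)K_{ji}.$$
When $K_{ij}\neq0$ with $i\neq j$, it follows that $(p-2)/(y_i-z_i)=\partial_i\log|\Lambda_{jj}/\Lambda_{ii}|(y)$. The right-hand side does not depend on $(z,M)$, so each pair $(i,j)$ allows at most one value of $z_i$. We take for $\mathcal Z$ the union of the corresponding hyperplanes.
\end{adem}

\section{Proof of Theorem \ref{main}}

We must show that the transport maps have no singular part. To do so, we look at $X$ and $Y$ from their midpoint $Z=(X+Y)/2\in\cF$, whose domain is denoted by $O$. By Theorem~\ref{infin},
$$X=Z-v(Z),\qquad Y=Z+v(Z),$$
where almost everywhere on $O$ the approximate derivative $\nabla v$ belongs to $\cD$ and has its entries in $(-1,1)$.

\begin{alem}\label{reg}
The map $v$ has a locally Lipschitz version on $O$.
\end{alem}

The theorem follows from this lemma. If $p\neq q$, \eqref{dil} gives $v(x)=\theta x+c$ with $|\theta|<1$, so that $Y=\frac{1+\theta}{1-\theta}X+b$ for some $b$. If $p=q$, then $v_i$ depends only on $x_i$ because $O$ is convex, and $x_i\mapsto x_i\pm v_i(x_i)$ are continuous and strictly increasing. The variables $F_{\mu_i}(X_i)$ and $F_{\rho_i}(Y_i)$ are then a.s.\ equal. The law of the vector that they form defines the copula of both $\mu$ and $\rho$, and $(X,Y)\sim\mu\diamond\rho$.

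\begin{adem}[of Lemma \ref{reg}]
We first prove continuity. Applying \eqref{pot} to $(Z,X)$ and $(Z,Y)$, we find a set $O_0\subset O$ of full measure and real functions $\varphi,\psi$ such that, for $x$ and $x+\delta$ in $O_0$,
\begin{align*}
\varphi(x+\delta)-\varphi(x)&\leq h(v(x)+\delta)-h(v(x)),\\
\psi(x+\delta)-\psi(x)&\leq h(v(x)-\delta)-h(v(x)).
\end{align*}
Suppose that points $x_k\in O_0$ converge to $x\in O$ while $|v(x_k)|\to\infty$ and $v(x_k)/|v(x_k)|\to e$. For $x'\in O_0$, the first inequality, used from $x_k$ to $x'$ and from $x'$ to $x_k$, shows that
$$h(v(x_k)+x'-x_k)-h(v(x_k))=|v(x_k)|^{p-1}\big(J(e)\cdot(x'-x)+o(1)\big)$$
is bounded from below. So $J(e)\cdot(x'-x)\geq0$ for all $x'\in O_0$, which is absurd. Hence $v|_{O_0}$ is bounded near every point of $O$, and $\varphi,\psi$ extend to locally Lipschitz functions on $O$.

The two inequalities give $\nabla\varphi=J(v)=-\nabla\psi$ almost everywhere. Thus $\varphi+\psi$ is constant and
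\begin{equation}\label{two}
h(v(x))-h(v(x)-\delta)\leq\varphi(x+\delta)-\varphi(x)\leq h(v(x)+\delta)-h(v(x))
\end{equation}
for $x\in O_0$ and $x+\delta\in O$. At an arbitrary $x\in O$, \eqref{two} holds with $v(x)$ replaced by any cluster value $w$ of $v|_{O_0}$ at $x$. So $\varphi$ is differentiable at $x$ with $\nabla\varphi(x)=J(w)$. As $J$ is one-to-one, $w$ is unique. Therefore $v|_{O_0}$ extends continuously to $O$, and both \eqref{two} and $\nabla\varphi=J(v)$ hold everywhere.

We now show that $v$ is Lipschitz near every $\bar x\in O$, by induction on the number of vanishing coordinates of $v(\bar x)$. Let $R=\{i:v_i(\bar x)\neq0\}$, and let $Q$ be a small cube around $\bar x$ on which the $v_i$, $i\in R$, stay away from zero.

Let $j\notin R$, if there is such an index. By the induction hypothesis, $v$ is locally Lipschitz on the open set $Q\cap\{v_j\neq0\}$. The bound on $\nabla v$ makes $v_j$ locally $1$-Lipschitz there. Being continuous, $v_j$ is then $1$-Lipschitz on all of $Q$. As $\nabla v$ is diagonal, $v_j$ depends only on $x_j$. Hence $\sigma=\sum_{j\notin R}|v_j|^q$ is Lipschitz on $Q$ and does not depend on $x_R=(x_i)_{i\in R}$.

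It remains to treat $v_R$ when $R\neq\emptyset$. We shrink $Q$ when necessary. For small $\delta$ supported in $R$, both bounds in \eqref{two} equal $\nabla\varphi(x)\cdot\delta$ up to an error of order $|\delta|^2$, uniformly on $Q$. So $\nabla_R\varphi$ is Lipschitz in $x_R$, uniformly in the other variables. Next,
$$\partial_i\varphi=p\Big(\sum_{k\in R}|v_k|^q+\sigma\Big)^{p/q-1}|v_i|^{q-2}v_i,\qquad 1\le i\le n.$$
Consider these equations for $i\in R$. At $\bar x$, their Jacobian matrix with respect to $v_R$ is the Hessian \eqref{hess} in dimension $|R|$, which is invertible. By the implicit function theorem, $v_R$ is a smooth function of $(\nabla_R\varphi,\sigma)$ on $Q$. Thus $v_R$ is uniformly Lipschitz in $x_R$, and by the last display so is $\partial_j\varphi$ for $j\notin R$.

The distributions $\partial_i\partial_j\varphi$ are therefore bounded functions for $i\in R$ and all $j$. This means that $\nabla_R\varphi$ is Lipschitz in all the variables, and so is $v_R$.
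\end{adem}

\section{Proof of Proposition \ref{lin}}

We need a version of Lemma~\ref{alg}(i) for subspaces. Its proof uses the fact that, for $p\neq q$, the map $J$ does not split into a sum on any plane.

\begin{alem}\label{sub}
Assume that $p\neq q$. Let $E$ be a linear subspace of $\R^n$ and $u_0\in E\cap\cG$. Let $K$ be a matrix with range in $E$ such that $H(u)K$ is symmetric for all $u\in E\cap\cG$. Then $K$ is a multiple of the $H(u_0)$-orthogonal projection onto $E$.
\end{alem}

\begin{adem}[of Lemma \ref{sub}]
We may assume that $K\neq0$. The matrix $K$ is diagonalizable, and its eigenspaces are $H(u)$-orthogonal for all $u\in E\cap\cG$. Let $F\subset E$ be the eigenspace of a non-zero eigenvalue and let $F'$ be the sum of the other eigenspaces. It is enough to prove that $F=E$. Otherwise, we can pick non-zero vectors $f\in F$ and $g\in E\cap F'$.

For $u\in E\cap\cG$, the line $u+tf$ leaves $\cG$ for finitely many $t$ only. By orthogonality, $J(u+tf)\cdot\xi$ is thus constant in $t$ for every $\xi\in F'$. Likewise, $J(u+tg)\cdot\xi$ is constant in $t$ for every $\xi\in F$. By continuity, both facts hold for all $u\in E$. Since $J(0)=0$ and $\R^n=F\oplus F'$, we deduce that
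\begin{equation}\label{split}
J(tf+g)=J(tf)+J(g),\qquad t\in\R.
\end{equation}
If $q=2$, the coefficients of $g$ in \eqref{split} show that $|tf+g|^{p-2}$ is constant in $t$, which is absurd.

Let $q\neq2$. If $f_ig_i\neq0$, the $i$-th coordinate of the left-hand side vanishes to order exactly $q-1$ at $t=-g_i/f_i\neq0$, whereas that of the right-hand side has a non-zero derivative there. So $f$ and $g$ have disjoint supports. A coordinate $i$ with $g_i\neq0$ then shows that $\|tf+g\|_q^{p-q}$ is constant in $t$, which is again absurd.
\end{adem}

\begin{adem}[of Proposition \ref{lin}]
Let $v\in V$. By continuity, the graph of $x\mapsto x+\varepsilon v(x)$ lies in the support of an optimal coupling. Using \eqref{pot} in both directions, we see that the potential is $C^1$ with gradient $-\varepsilon^{p-1}J(v)$. Hence $J(v)$ is a gradient for every $v\in V$.

In the given open set, choose a cube $U$ such that, for each $i$, either $v_i=0$ on $U$ for all $v\in V$, or $v_i$ vanishes nowhere on $U$ for some $v\in V$. In the first case, the potentials do not depend on $x_i$, and neither do the fields $v$, since $J$ is one-to-one. We discard these coordinates, which can only lower $n$. If none remains, there is nothing to prove. Otherwise $E_x=\{v(x):v\in V\}$ meets $\cG$ for all $x\in U$. Since $J(v)$ is a gradient,
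\begin{equation}\label{curl}
H(v(x))\nabla v(x)\text{ is symmetric whenever }v\in V\text{ and }v(x)\in\cG.
\end{equation}

Shrink $U$ around a point where $\dim E_x$ takes its largest value $r$. We then have $w^1,\dots,w^r\in V$ whose values form a basis of $E_x$ for all $x\in U$. Each $v\in V$ can be written as $v=\sum_jf_jw^j$ with $f^v=(f_1,\dots,f_r)\in C^1(U;\R^r)$.

Fix $x\in U$. The field $\tilde v=v-\sum_jf_j(x)w^j\in V$ vanishes at $x$, and its derivative there is $K=\sum_jw^j(x)\nabla f_j(x)^T$. Applying \eqref{curl} to $w$ and to $w+\tilde v$ for $w\in V$, we see that $K$ satisfies the assumptions of Lemma~\ref{sub} with $E=E_x$. Therefore, as $v$ ranges over $V$, the Jacobian matrices $\nabla f^v(x)$ are all multiples of one matrix of rank $r$.

If they all vanish on $U$, the restrictions of the elements of $V$ form a space of dimension $r$. Otherwise, one of the maps $f^v$, say $f$, is a submersion near some point. We replace $U$ by a neighbourhood of this point which is a cube in a $C^1$ chart whose first $r$ coordinates are given by $f$. For every $v\in V$, we then have $f^v=g_v\circ f$, where $g_v$ is $C^1$ and $\nabla g_v$ is everywhere a multiple of the identity of $\R^r$. If $r=1$, this is the second alternative. If $r\geq2$, \eqref{dil} gives $g_v(t)=\lambda t+b$, and the dimension is at most $r+1\leq n+1$.
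\end{adem}

\begin{thebibliography}{99}

\bibitem{AKRV} M. Abdellatif, P. Kuchling, B. R\"udiger and I. Ventura. Wasserstein distance in terms of the comonotonicity copula. arXiv:2410.19914.

\bibitem{ALR} A. Aldroubi, S. Li and G. K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. arXiv:2008.03452.

\bibitem{AJ} A. Alfonsi and B. Jourdain. A remark on the optimal transport between two probability measures sharing the same copula. {\it Statist. Probab. Lett.} 84 (2014). arXiv:1307.4249.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{BDS} F. E. Benth, G. Di Nunno and D. Schroers. Copula measures and Sklar's theorem in arbitrary dimensions. arXiv:2012.11530.

\bibitem{BLL} E. Boissard, T. Le Gouic and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. {\it Bernoulli} 21 (2015). arXiv:1111.5927.

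\bibitem{CRT} J. A. Cuesta-Albertos, L. R\"uschendorf and A. Tuero-D\'{\i}az. Optimal coupling of multivariate distributions and stochastic processes. {\it J. Multivariate Anal.} 46 (1993).

\bibitem{Fed} H. Federer. {\it Geometric Measure Theory}. Springer, 1969.

\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. {\it Acta Math.} 177 (1996).

\bibitem{KKCM} V. Khurana, H. Kannan, A. Cloninger and C. Moosm\"uller. Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590.

\bibitem{MPW} R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. {\it Canad. J. Math.} 64 (2012).

\bibitem{PZ} V. M. Panaretos and Y. Zemel. {\it An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\end{thebibliography}

\end{document}
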